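Claude

*Autonomous unpublished manuscript*

90C29, 54C55, 54C65

# ACYCLIC EFFICIENT SETS AND ABSOLUTE RETRACTS IN S-STRICTLY QUASICONCAVE VECTOR MAXIMISATION

We study the maximisation of a continuous S-strictly quasiconcave function over a compact convex subset of a Hausdorff topological vector space. Dong, Gong, Wang and Coladas obtained a closed and connected efficient solution set when the objective space is a topological vector lattice whose cone has interior points. We remove both conditions and strengthen the conclusion: for every closed convex pointed cone, the efficient solution set and the efficient frontier are compact and acyclic in Čech cohomology. If the cone has interior points, the frontier is an absolute retract. If the feasible set is metrisable and lies in a locally convex space, both sets are absolute retracts, whether or not the cone has interior points. An example with two linear objectives shows that, without metrisability, the solution set need not be arcwise connected.

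## 1. Introduction

Much of what is known about the topology of efficient sets concerns convex problems. Peleg [**18**] proved that the efficient set of a closed convex subset of a Euclidean space is contractible, and that it is a retract of a convex set if it is closed. Luc [**14**] treated more general cones in finite dimensions. For arcwise connectedness in infinite dimensions, see [**12, 15**].

For finitely many continuous strictly quasiconcave objectives on a compact convex set, connectedness is due to Benoist [**1**]. The contractibility theorems of Benoist [**2**] and of Huy and Yen [**13**], and the retraction theorem of Slavov [**21**], require one objective to be strongly quasiconcave. Frontiers of simply shaded subsets of $\mathbb R^p$ are studied in [**3**]. In infinite dimensions, Song, Wu and Zhang [**22**] obtained connectedness for star cone-quasiconvex functions and a restricted class of cones. Chen and Han [**7**] obtained contractibility for cones with interior points, under a strict convexlikeness condition which makes scalar optimisers unique.

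Benson and Sun [**4**] defined strict quasiconcavity of a vector function through lower semicontinuity of its level sets. Dong, Gong, Wang and Coladas [**8**] carried this notion to topological vector spaces and called it S-strict quasiconcavity. Their Theorem 4.2 is the closest result to ours. It says that a continuous S-strictly quasiconcave function on a compact convex set has a closed and connected efficient solution set, provided that the objective space is a topological vector lattice and the cone has interior points. Both provisos enter through a reduction to a theorem of Fu and Zhou [**11**]. They exclude, for example, the positive cone of $L^2[0,1]$ and the cone of positive semidefinite matrices.

Our main result, Theorem 4.5, keeps continuity and a compact convex feasible set. It allows any closed convex pointed cone, and it requires lower semicontinuity of the level sets only at attained levels. Under these assumptions the solution set and the frontier are acyclic, and in particular connected. If the cone has interior points, the frontier is an absolute retract, so it is contractible and locally contractible and has the fixed point property. If the feasible set is metrisable, both sets are arcwise connected and have trivial homotopy groups. If in addition the decision space is locally convex, the feasible set deforms onto the solution set, and no point becomes worse than it was at the start. Example 4.1 satisfies every hypothesis of [**8**, Theorem 4.2], and its solution set is not arcwise connected. Thus metrisability cannot be omitted from the last two statements.

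The proofs use no scalarisation. We compose relations which can be approximated by continuous maps, and show that a minimal such relation leads only to efficient points. Graph approximation is used as in Cellina [**6**]. The minimality argument is in the spirit of Bruck's construction of retractions [**5**]. Successive approximation of selections goes back to Michael [**16**], and Ricceri [**20**] used iterated selections to obtain absolute retracts.

## 2. Definitions and Lemmas

All vector spaces are real. Let $X$ be a Hausdorff topological vector space. Let $Y$ be a topological vector space with a closed convex pointed cone $C$, and write $y\leqslant y'$ for $y'-y\in C$. Since $\{0\}=C\cap(-C)$ is closed, $Y$ is Hausdorff. For a nonempty convex set $A\subset X$ and a function $f:A\to Y$, consider

$$\text{(VOP)}\qquad \max\{f(x):x\in A\}.$$

Put $F=f(A)$ and $M(y)=\{x\in A:f(x)\geqslant y\}$. The *efficient frontier* and the *efficient solution set* are

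$$P=\{y\in F:F\cap(y+C)=\{y\}\},\qquad E=f^{-1}(P).$$

A set-valued map $\Phi$ is *lower semicontinuous* if $\{y:\Phi(y)\cap O\neq\emptyset\}$ is open for every open $O$. The condition stated with nets in [**8**] implies this one. The map is *upper semicontinuous* if $\{y:\Phi(y)\subset O\}$ is open for every open $O$.

DEFINITION 2.1: Suppose that $M(y)$ is convex for every $y\in Y$. We call $f$

(a) *S-strictly quasiconcave* ([**4, 8**]) if $M$ is lower semicontinuous on $G=F-C$;

(b) *weakly S-strictly quasiconcave* if the restriction of $M$ to $F$ is lower semicontinuous.

REMARK 2.1. Clearly (a) implies (b). The converse fails for the function of [**8**, Example 3.1], namely $f(x)=(\max\{-x,0\},-x)$ on $[-1,1]$ with $C=\mathbb R^2_+$. Here $M(f(x))=[-1,x]$, so (b) holds. But $M(0,-1)=[-1,1]$ and $M(\varepsilon,-1)=[-1,-\varepsilon]$ for $0<\varepsilon<1$, so (a) fails.

DEFINITION 2.2: A compact space is *acyclic* if its integral Čech cohomology is that of a point; such a space is connected. A metrisable space is an *absolute retract* if it is a retract of every metrisable space containing it as a closed subset.

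**Up to and including Theorem 4.3, $A$ is compact and $f$ is continuous and weakly S-strictly quasiconcave.** Neighbourhoods are taken relative to $A$, $F$ or $F\times F$. For standard facts on covers and covering dimension we refer to [**10**].

LEMMA 2.1.

(i) *On $F$, the map $M$ is upper semicontinuous with nonempty compact convex values, and $M(p)=f^{-1}(p)$ for $p\in P$.*

(ii) *Each point of a compact set $D\subset F$ lies above a minimal point of $D$ and below a maximal point of $D$.*

(iii) *$P$ and $E$ are nonempty and compact.*

(iv) *$F$ is metrisable if $A$ or $Y$ is metrisable, or if $\operatorname{int}C\neq\emptyset$.*

PROOF: For (i), note that $M$ has a closed graph and $A$ is compact. Part (ii) follows from Zorn's lemma, because the sets $D\cap(y\pm C)$ are compact. In particular, $P\neq\emptyset$.

For closedness we argue as in [**8**, Theorem 4.1]. Let $y\in F\setminus P$, and take $x\in M(y)$ with $f(x)\neq y$. Choose disjoint open sets $V\ni y$ and $V'\ni f(x)$. Every $y'\in F$ near $y$ lies in $V$ and satisfies $M(y')\cap f^{-1}(V')\neq\emptyset$, so it is not in $P$. This proves (iii).

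A continuous Hausdorff image of a compact metrisable space is metrisable. If $e\in\operatorname{int}C$, the Minkowski functional of $(C-e)\cap(e-C)$ is a continuous seminorm. It is a norm because $C$ is closed and pointed, and so it induces the topology of the compact set $F$. This proves (iv). ∎

For $B\subset A$ and $m\in\{1,2,\dots,\infty\}$, let $\operatorname{co}_mB$ be the set of finite convex combinations of at most $m$ points of $B$. We shall refer to the condition

$$\text{(L)}\qquad X\text{ is locally convex, or }\operatorname{int}C\neq\emptyset.$$

DEFINITION 2.3: Let $Z$ be a nonempty compact Hausdorff space. The pair $(Z,m)$ is *admissible* if either $\dim Z<m<\infty$, or $m=\infty$ and (L) holds.

For an admissible pair, every open cover of $Z$ has a finite subordinate partition of unity with at most $m$ members nonzero at each point.

LEMMA 2.2. *Let $m$ be finite, or let $m=\infty$ and assume* (L).

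(i) *If $y\in F$ and $O\supset M(y)$ is open, there is an open $B\supset M(y)$ with $\operatorname{co}_mB\subset O$.*

(ii) *If $V$ is a neighbourhood of $p\in P$, there is a neighbourhood $V'$ of $p$ with $f(\operatorname{co}_mf^{-1}(V'))\subset V$.*

PROOF: (i) For finite $m$, let $\Sigma$ be the simplex of $m$ weights. The continuous map $A^m\times\Sigma\to A$ which forms convex combinations sends the compact set $M(y)^m\times\Sigma$ into $O$. By the tube lemma, it sends $B^m\times\Sigma$ into $O$ for some open $B\supset M(y)$.

If $X$ is locally convex, take $B=(M(y)+N)\cap A$ for a small open convex neighbourhood $N$ of $0$ in $X$. If $e\in\operatorname{int}C$, the compact convex sets $M(y-e/k)$ are neighbourhoods of $M(y)$ and decrease to $M(y)$. One of them lies in $O$, and we take its interior in $A$.

(ii) Apply (i) to $M(p)=f^{-1}(p)$ and $O=f^{-1}(\operatorname{int}V)$, and put $V'=F\setminus f(A\setminus B)$. ∎

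For $S,T\subset F\times F$, write

$$ST=\{(y,y''):(y,y')\in S\text{ and }(y',y'')\in T\text{ for some }y'\}.$$

The compact relations

$$R=\{(y,y')\in F\times F:y\leqslant y'\},\qquad R^*=R\cap(F\times P)$$

satisfy $RR=R$ and $RR^*=R^*R=R^*$. For maps $h,w:Z\to F$, the notation $(h,w)\subset\Omega$ means that $(h(z),w(z))\in\Omega$ for all $z\in Z$.

LEMMA 2.3. *If $S$ and $T$ are closed, so is $ST$. For each neighbourhood $\Omega$ of $ST$ there are neighbourhoods $\Omega_1$ of $S$ and $\Omega_2$ of $T$ with $\Omega_1\Omega_2\subset\Omega$.*

PROOF: The set $ST$ is a projection of a compact set. Let $\Omega_1,\Omega_2$ run through the closed neighbourhoods of $S,T$. The compact sets

$$\{(y,y',y''):(y,y')\in\Omega_1,\ (y',y'')\in\Omega_2,\ (y,y'')\notin\operatorname{int}\Omega\}$$

are directed downwards and have empty intersection. Hence one of them is empty. ∎

LEMMA 2.4. *Let $(Z,m)$ be admissible, $h:Z\to F$ continuous, and $\Omega$ a neighbourhood of $R$. For each $s\in Z$, let a point $a_s\in M(h(s))$ and an open set $N_s\ni s$ be given. Then there is a continuous $v:Z\to A$ such that*

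$$(h,f\circ v)\subset\Omega\qquad\text{and}\qquad v(z)\in\operatorname{co}_m\{a_s:z\in N_s\}\quad\text{for all }z\in Z.$$

PROOF: Let $y\in F$. Since $\{y\}\times f(M(y))\subset R$, there are open sets $V_y\ni y$ and $O_y\supset M(y)$ with $V_y\times f(O_y)\subset\Omega$. Choose an open $B_y\supset M(y)$ with $\operatorname{co}_mB_y\subset O_y$. Shrink $V_y$ so that $M(y')\subset B_y$ for $y'\in V_y$.

Take an open star refinement of the cover $\{h^{-1}(V_y)\}$, and shrink each $N_s$ so that it lies in a member of this refinement. Choose a finite partition of unity $\{\varphi_i\}$, with at most $m$ members nonzero at each point, such that $\varphi_i$ vanishes outside some $N_{s_i}$. Put $v=\sum_i\varphi_ia_{s_i}$. The second assertion is then clear.

Given $z$, there is $y$ such that $h^{-1}(V_y)$ contains $z$ and all $s_i$ with $\varphi_i(z)>0$. The corresponding points $a_{s_i}$ lie in $B_y$. Hence $v(z)\in O_y$ and $(h(z),f(v(z)))\in\Omega$. ∎

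## 3. Approximation of the Efficiency Relation

In this section we fix an admissible pair $(Z,m)$. Our aim is to push a continuous family of outcomes up to the frontier.

DEFINITION 3.1: A closed set $S\subset R$ is *approximable* if, for every continuous $h:Z\to F$ and every neighbourhood $\Omega$ of $S$, there is a continuous $w:Z\to F$ with $(h,w)\subset\Omega$.

The relation $R$ is approximable, with $w=h$. By Lemma 2.3, $ST$ is approximable whenever $S$ and $T$ are. The intersection of a nonempty chain of approximable relations is approximable, because each of its neighbourhoods contains a member of the chain.

LEMMA 3.1. *For each $y_0\in F\setminus P$ there is an approximable relation $T$ with $(y_0,y_0)\notin T$.*

PROOF: Take $y_1\in F$ with $y_1\geqslant y_0$ and $y_1\neq y_0$. Since $C$ is pointed, $y_0$ does not belong to the compact set $f(M(y_1))$. Choose disjoint open sets $V\ni y_0$ and $V'\supset f(M(y_1))$. By Lemma 2.2, there is an open $B\supset M(y_1)$ with $f(\operatorname{co}_mB)\subset V'$.

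The set $V_1=\{y\in F:M(y)\cap B\neq\emptyset\}$ is open by lower semicontinuity, and it contains $y_0$. Choose an open $V_0\ni y_0$ with $\overline{V_0}\subset V\cap V_1$, and put

$$T=R\setminus(V_0\times V_0).$$

Let $h:Z\to F$ be continuous and let $\Omega$ be a neighbourhood of $T$. If $h(s)\in V_1$, take $a_s\in M(h(s))\cap B$ and $N_s=Z$. Otherwise take any $a_s\in M(h(s))$ and $N_s=Z\setminus h^{-1}(\overline{V_0})$. Apply Lemma 2.4 to the neighbourhood $\Omega\cup(V_0\times V_0)$ of $R$, obtaining $v$.

If $h(z)\in V_0$, then $v(z)\in\operatorname{co}_mB$, so $f(v(z))\notin V_0$. Thus $(h(z),f(v(z)))$ never lies in $V_0\times V_0$, and $(h,f\circ v)\subset\Omega$. ∎

THEOREM 3.1. *The relation $R^*$ is approximable.*

PROOF: Consider the approximable relations $S$ with $SR=S$. This family contains $R$ and is closed under intersections of chains. By Zorn's lemma it has a minimal member $S$. It suffices to prove $S\subset R^*$.

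Suppose that $(y,y')\in S$ and $y'\notin P$. The set $D=\{y'':(y,y'')\in S\}$ is compact, so it has a minimal point $y_0\leqslant y'$. Then $y_0\notin P$, for otherwise $y'=y_0\in P$. Take $T$ from Lemma 3.1.

The relation $STR$ belongs to our family, and $STR\subset SRR=S$. Hence $STR=S$, and so $(y,y_0)\in STR$. This gives $y_1\in D$ and $y_2\in F$ with

$$(y_1,y_2)\in T,\qquad y_1\leqslant y_2\leqslant y_0.$$

By minimality of $y_0$, we have $y_1=y_2=y_0$. This contradicts $(y_0,y_0)\notin T$. ∎

When $F$ is metrisable, the approximation can be made exact.

THEOREM 3.2. *Let $F$ be metrisable. For every continuous $h:Z\to F$ there is a continuous $w:Z\to P$ with $w(z)\geqslant h(z)$ for all $z\in Z$.*

PROOF: Fix a metric $d$ on $F$, and write $N(y,r)$ for open balls. For $\eta>0$, put

$$\Omega(\eta)=\{(y,y'):d(y',f(M(y)))<\eta,\ d(y',P)<\eta\}.$$

This set contains $R^*$, and it is open by lower semicontinuity of $M$. Call a continuous $w:Z\to F$ *$\eta$-good* if $(h,w)\subset\Omega(\eta)$. By Theorem 3.1, $\eta$-good maps exist for every $\eta$.

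We claim that for each $\varepsilon>0$ there is $\eta>0$ with the following property: if $w$ is $\eta$-good and $\eta'>0$, then some $\eta'$-good map $w'$ satisfies $d(w(z),w'(z))<\varepsilon$ for all $z$.

A pair $(p,y')\in R$ with $p\in P$ has $y'=p$. By compactness, there is therefore $\theta\in(0,\varepsilon/4)$ such that the open set

$$\Omega_0=\{(y,y'):d(y,P)>\theta\ \text{ or }\ d(y,y')<\varepsilon/2\}$$

contains $R$. For $q\in P$, Lemma 2.2(ii) gives $r_q\in(0,\theta/2)$ with

$$f\big(\operatorname{co}_mf^{-1}(N(q,2r_q))\big)\subset N(q,\theta/2).$$

Cover $P$ by finitely many balls $N(q,r_q)$, and let $2\eta$ be the least of their radii. Then $\eta<\theta$ and

$$f\big(\operatorname{co}_mf^{-1}(N(p,2\eta))\big)\subset N(p,\theta)\qquad\text{for all }p\in P.\tag{1}$$

Let $w$ be $\eta$-good and let $\eta'>0$. Since $RR^*=R^*$, there are neighbourhoods $\Omega_1$ of $R$ and $\Omega_2$ of $R^*$ with $\Omega_1\Omega_2\subset\Omega(\eta')$ and $\Omega_2\subset\Omega_0$. For $s\in Z$, choose $a_s\in M(h(s))$ with $d(f(a_s),w(s))<\eta$, and put

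$$N_s=\{z:d(f(a_s),w(z))<\eta\}.$$

Lemma 2.4 gives $v$ with $(h,f\circ v)\subset\Omega_1$. Theorem 3.1 gives $w'$ with $(f\circ v,w')\subset\Omega_2$. Thus $w'$ is $\eta'$-good.

Fix $z$, and take $p\in P$ with $d(w(z),p)<\eta$. Whenever $z\in N_s$, we have $f(a_s)\in N(p,2\eta)$. Hence $d(f(v(z)),p)<\theta$ by (1). Since $\Omega_2\subset\Omega_0$, it follows that $d(f(v(z)),w'(z))<\varepsilon/2$. Therefore $d(w(z),w'(z))<\eta+\theta+\varepsilon/2<\varepsilon$, and the claim is proved.

Let $\eta_k\leqslant2^{-k}$ correspond to $\varepsilon=2^{-k}$. By induction we find $\eta_k$-good maps $w_k$ with $d(w_k(z),w_{k+1}(z))<2^{-k}$ for all $z$. They converge uniformly to a continuous map $w$. The sets $P$ and $f(M(h(z)))$ are closed, so both contain $w(z)$. ∎

## 4. Acyclicity and Contractibility

THEOREM 4.1. *The sets $E$ and $P$ are acyclic. If* (L) *holds, then $E$ is also contractible within each of its neighbourhoods in $A$.*

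PROOF: Let $O\supset E$ be open, and put $W=\{x\in A:M(f(x))\subset O\}$. Then $W$ is open, $E\subset W\subset O$, and

$$M(f(x))\subset W\qquad\text{for all }x\in W.\tag{2}$$

Let $(Z,m)$ be admissible, $u:Z\to A$ continuous, and $Z_0\subset Z$ closed with $u(Z_0)\subset W$. We show that there is a continuous $v:Z\to W$ such that the segment $[u(z),v(z)]$ lies in $W$ for every $z\in Z_0$.

Let $\Omega$ be the complement in $F\times F$ of the union of the compact sets

$$F\times f(A\setminus W)\qquad\text{and}\qquad\{(f(x),f(x')):x\in u(Z_0),\ x'\in A,\ [x,x']\not\subset W\}.$$

The set $\Omega$ is open. It contains $R^*$, by $E\subset W$, (2) and the convexity of $M(f(x))$. Since $R^*R=R^*$, there are neighbourhoods $\Omega_1$ of $R^*$ and $\Omega_2$ of $R$ with $\Omega_1\Omega_2\subset\Omega$. Theorem 3.1 gives $w$ with $(f\circ u,w)\subset\Omega_1$, and Lemma 2.4 gives $v$ with $(w,f\circ v)\subset\Omega_2$. Then $(f\circ u,f\circ v)\subset\Omega$, so $v$ is as required.

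Any continuous map of a sphere $S^n$ into $W$, $n\geqslant0$, extends to a map $u$ of the ball into the convex set $A$. By the above, it is homotopic in $W$ to a map which extends over the ball into $W$. Hence $W$ is path connected with trivial homotopy groups, and it has the singular cohomology of a point. If (L) holds, we may also take $Z=A$, $Z_0=E$ and $u$ the identity. Since $A$ is contractible, the inclusion $E\to W$ is then null-homotopic.

The Čech cohomology of $E$ is the direct limit of that of its neighbourhoods [**23**, §6.6]. The open $F_\sigma$ neighbourhoods are cofinal and paracompact. Each of their points $x$ has a base of star-shaped neighbourhoods $(x+N)\cap A$, with $N$ balanced. On these neighbourhoods of $E$, therefore, Čech and singular cohomology agree naturally [**23**, §6.9]. So the Čech cohomology of $E$ is the direct limit of the singular cohomology of its open neighbourhoods. The sets $W$ are cofinal, and hence $E$ is acyclic.

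By the Vietoris–Begle theorem [**23**, §6.9], a continuous surjection of compact Hausdorff spaces with acyclic fibres induces an isomorphism in Čech cohomology. The fibres of $f:E\to P$ are compact and convex, so $P$ is acyclic too. ∎

THEOREM 4.2. *Let $F$ be metrisable, and let $(Z,m)$ be admissible with $Z$ metrisable. Every continuous map $g$ from a closed set $Z_0\subset Z$ into $P$ extends to a continuous map $Z\to P$.*

PROOF: We may assume $Z_0\neq\emptyset$. We first extend $g$ into $F$ by Dugundji's formula [**9**]. Let $\delta$ be a metric on $Z$. For $s\notin Z_0$, choose a nearest point $s'\in Z_0$ and a point $a_s\in f^{-1}(g(s'))$. Let $N_s$ be the open ball about $s$ of radius $\delta(s,Z_0)/2$.

On $Z\setminus Z_0$, take a locally finite partition of unity $\{\varphi_s\}$ subordinate to $\{N_s\}$, with at most $m$ members nonzero at each point. Put

$$h=g\ \text{ on }Z_0,\qquad h(z)=f\Big(\sum_s\varphi_s(z)a_s\Big)\ \text{ for }z\notin Z_0.$$

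If $z\in N_s$ and $z_0\in Z_0$, then $\delta(s,Z_0)\leqslant2\delta(z,z_0)$, and so $\delta(s',z_0)\leqslant4\delta(z,z_0)$. Thus, as $z\to z_0$, the values $f(a_s)$ with $\varphi_s(z)>0$ tend uniformly to $g(z_0)\in P$. By Lemma 2.2(ii), $h$ is continuous at $z_0$. It is clearly continuous off $Z_0$.

Theorem 3.2 gives a continuous $w:Z\to P$ with $w\geqslant h$. On $Z_0$ the values of $h$ are efficient, so $w=g$ there. ∎

To pass to the solution set we use two selection theorems of Michael. All selections below are continuous. A family $\mathcal K$ of subsets of a metric space is *equi-$LC^n$* if, for each $x\in\bigcup\mathcal K$, each neighbourhood $O$ of $x$ contains a neighbourhood $B$ of $x$ with the following property: for all $K\in\mathcal K$ and $k\leqslant n$, every continuous map $S^k\to K\cap B$ is null-homotopic in $K\cap O$.

LEMMA 4.1. ([**16, 17, 19**]) *Let $\Phi$ be a lower semicontinuous map with nonempty closed values from a metrisable space $Z$ to a complete metric space. Every selection of $\Phi$ on a closed, possibly empty, subset of $Z$ extends to a selection on $Z$ in each of the following cases:*

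(a) *the target is a Fréchet space and the values are convex;*

(b) *$\dim Z\leqslant n+1$, and the values are $n$-connected and form an equi-$LC^n$ family.*

THEOREM 4.3. *Let $A$ be metrisable. Every continuous map $g$ from a closed subset $Z_0$ of a finite-dimensional compact metric space $Z$ into $E$ extends to a continuous map $Z\to E$. If $\dim P<\infty$, then $E$ and $P$ are contractible.*

PROOF: By Lemma 2.1(iv) and Theorem 4.2, $f\circ g$ extends to $w:Z\to P$. The map $M\circ w$ is lower semicontinuous, its values are compact convex subsets of $E$, and $g$ is a selection on $Z_0$. Every neighbourhood $O$ of a point of $A$ contains a neighbourhood $B$ of that point with $\operatorname{co}_2B\subset O$. Contracting along segments, we see that the values form an equi-$LC^n$ family for every $n$. Lemma 4.1(b) gives the extension.

If $\dim P<\infty$, then Theorem 4.2 with $Z=P\times[0,1]$ shows that $P$ is contractible. Lemma 4.1(b) gives a selection $\sigma:P\to E$ of $M$. The homotopy $(1-t)x+t\sigma(f(x))$ stays in $E$ and joins the identity to a map factoring through $P$. Hence $E$ is contractible. ∎

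The next theorem does not require $A$ to be compact.

THEOREM 4.4. *Let $A$ be a nonempty convex subset of a metrisable locally convex space, and let $f:A\to Y$ be continuous and weakly S-strictly quasiconcave. Suppose that, on $F$, the map $M$ has compact values and is upper semicontinuous. Then $E$ is closed in $A$, and there is a retraction $r:A\to E$ with*

$$f\big((1-t)x+tr(x)\big)\geqslant f(x)\qquad\text{for all }x\in A,\ t\in[0,1].\tag{3}$$

*In particular, $E$ is a strong deformation retract of $A$ and an absolute retract.*

PROOF: Put $U(x)=M(f(x))$, and give $\mathcal H=\{U(x):x\in A\}$ the Hausdorff metric. Then $U:A\to\mathcal H$ is continuous, and $U(x)\subset K$ whenever $x\in K\in\mathcal H$. Let $\mathcal H_0=\{U(x):x\in E\}$. A set $K\in\mathcal H$ belongs to $\mathcal H_0$ exactly when $U(x)=K$ for all $x\in K$, and in that case $K\subset E$. We apply Lemma 4.1(a) in the completion of $X$, first to the map $K\mapsto K$ on $\mathcal H$.

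For $K\notin\mathcal H_0$, choose a selection $s_K:\mathcal H\to A$ with $U(s_K(K))\neq K$. Then $U(s_K(K'))\neq K'$ for all $K'$ in an open neighbourhood $\mathcal V_K$ of $K$.

The metric space $\mathcal H$ has a base which is a union of discrete families $\mathcal B_1,\mathcal B_2,\dots$. Retain those members whose closure lies in some $\mathcal V_K$; they cover $\mathcal H\setminus\mathcal H_0$. On the closure of each retained member of $\mathcal B_n$, use one corresponding $s_K$. By discreteness, this defines a selection on a closed set, and we extend it to a selection $s_n$ on $\mathcal H$. The continuous maps $\tau_n=U\circ s_n:\mathcal H\to\mathcal H$ satisfy $\tau_n(K)\subset K$, and their common fixed points are exactly the members of $\mathcal H_0$.

Let $n_1,n_2,\dots$ contain every positive integer infinitely often. Define

$$K_0(x)=U(x),\qquad K_j(x)=\tau_{n_j}(K_{j-1}(x)),\qquad K_\infty(x)=\bigcap_jK_j(x).$$

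The decreasing compact sets $K_j(x)$ converge to $K_\infty(x)$ in the Hausdorff metric. Each has the form $U(x_j)$ with $x_j$ in the compact set $U(x)$. Passing to a convergent subsequence of $(x_j)$, we get $K_\infty(x)\in\mathcal H$. Taking limits along the indices with $n_j=n$, we get $\tau_n(K_\infty(x))=K_\infty(x)$ for every $n$. Hence $K_\infty(x)\in\mathcal H_0$.

The map $K_\infty$ is upper semicontinuous, being a decreasing intersection of continuous maps with compact values. Let $x^i\to x$, and choose $e^i\in K_\infty(x^i)$. Every subsequence of $(e^i)$ has a further subsequence converging to some $e\in K_\infty(x)$. Along it,

$$K_\infty(x^i)=U(e^i)\longrightarrow U(e)=K_\infty(x).$$

Thus $K_\infty$ is continuous, and $E=\{x:K_\infty(x)=U(x)\}$ is closed.

The identity of $E$ is a selection of $K_\infty$ on $E$. Extend it to a selection $r$ on $A$. Then $r(x)\in E\cap U(x)$, and (3) follows from the convexity of $U(x)$. Finally, $A$ is an absolute retract by Dugundji's theorem [**9**], and hence so is its retract $E$. ∎

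REMARK 4.1. Theorem 4.4 applies to every continuous weakly S-strictly quasiconcave function on a closed convex set $A\subset\mathbb R^n$ for which the sets $M(y)$, $y\in F$, are bounded. Indeed, these sets are compact. Suppose that $y_i\to y$ in $F$ and that $M(y_i)$ contains a point at distance at least $\varepsilon>0$ from $M(y)$. By lower semicontinuity and convexity, for large $i$ it contains a point at distance exactly $\varepsilon$ from $M(y)$. A cluster point of these points belongs to $M(y)$, which is impossible. So $M$ is upper semicontinuous on $F$.

We can now state the main theorem.

THEOREM 4.5. *Let $A$ be a nonempty compact convex subset of a Hausdorff topological vector space $X$. Let $Y$ be a topological vector space ordered by a closed convex pointed cone $C$. Let $f:A\to Y$ be continuous and S-strictly quasiconcave, or merely weakly S-strictly quasiconcave.*

(i) *$E$ and $P$ are nonempty, compact, connected and acyclic.*

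(ii) *If $\operatorname{int}C\neq\emptyset$, or if $X$ is locally convex and $f(A)$ is metrisable, then $P$ is an absolute retract. Moreover, there is a retraction $\rho:f(A)\to P$ with $\rho(y)\geqslant y$ for all $y$.*

(iii) *If $A$ is metrisable, then $E$ and $P$ are arcwise connected and have trivial homotopy groups. If also $Y$ is finite-dimensional, both are contractible.*

(iv) *If $A$ is metrisable and $X$ is locally convex, then $E$ and $P$ are absolute retracts, and there is a retraction $r:A\to E$ satisfying* (3).

PROOF: Part (i) follows from Lemma 2.1 and Theorem 4.1.

In (ii), condition (L) holds and $F$ is metrisable. Embed $P$ in the Hilbert cube. By Theorem 4.2, $P$ is a retract of the cube, hence an absolute retract. To obtain $\rho$, apply Theorem 3.2 to the identity of $F$.

Part (iii) follows from Theorems 4.2 and 4.3, with $Z$ a ball and $Z_0$ its boundary, and from the last assertion of Theorem 4.3.

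In (iv), countably many continuous linear functionals separate the points of $A$. They embed $A$ affinely and homeomorphically in $\mathbb R^{\mathbb N}$. Now apply Lemma 2.1, Theorem 4.4 and part (ii). ∎

REMARK 4.2. The Hausdorff assumption on $X$ loses nothing in comparison with [**8**]. In general, $f$ factors through the image of $A$ in $X/\overline{\{0\}}$, and the induced function satisfies the same hypotheses. The frontier is unchanged, and $E$ is the inverse image in $A$ of the new solution set. Hence $E$ is closed in $A$. It is also homotopy equivalent to that set, since every right inverse of the quotient map between them is a continuous homotopy inverse.

The following example shows that the conclusions about $E$ in (iii) and (iv) fail without metrisability, even under the hypotheses of [**8**, Theorem 4.2]. The construction is modelled on resolutions of topological spaces (see [**24**]).

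EXAMPLE 4.1. *There are a compact convex set $A$ in a locally convex space and a continuous linear map $f$ into $\mathbb R^2$ such that, for $C=\mathbb R^2_+$, the map $f$ is S-strictly quasiconcave on $A$ and $E$ is not arcwise connected.*

Let $\Delta\subset\mathbb R^2$ be a triangle and put $Q=\Delta^{\mathbb N}$. Let $\Gamma$ be the set of continuous paths

$$\beta=(\tau,b_1,b_2,\dots):[0,1]\to[0,1]\times Q,\qquad\tau(0)=0,\ \tau(1)=1.$$

This set has the cardinality of the continuum, so we can choose distinct numbers $t_\beta\in(0,1)$, $\beta\in\Gamma$.

For $n>1/t_\beta$, let $u_{\beta,n}$ be the first time at which $\tau$ equals $t_\beta-1/n$. These times increase with $n$. Choose an affine map $\ell_{\beta,n}$ of $\Delta$ onto $[0,1]$ such that

$$\ell_{\beta,n}(b_n(u_{\beta,n}))\leqslant\tfrac13\ \text{ for odd }n,\qquad\ell_{\beta,n}(b_n(u_{\beta,n}))\geqslant\tfrac23\ \text{ for even }n.\tag{4}$$

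This is possible because some barycentric coordinate $\lambda$ of the given point is at most $1/3$, and we may use $\lambda$ or $1-\lambda$. For the remaining $n$, take any barycentric coordinate.

With $\theta_n(s)=\max\{0,1-|s-n|\}$, define

$$\phi_\beta(t,q)=\sum_{n\geqslant1}\theta_n\big(1/|t-t_\beta|\big)\,\ell_{\beta,n}(q_n),\qquad t\in[0,1]\setminus\{t_\beta\},\ q\in Q.$$

This function is continuous, affine in $q$, and has values in $[0,1]$. Hence

$$L=\{(t,q,k)\in[0,1]\times Q\times[0,1]^\Gamma:k_\beta=\phi_\beta(t,q)\text{ whenever }t\neq t_\beta\}$$

is compact, and its sections $L_t=\{(q,k):(t,q,k)\in L\}$ are nonempty, compact and convex.

No path in $L$ joins $t=0$ to $t=1$. Indeed, the projection of such a path to $[0,1]\times Q$ would be some $\beta\in\Gamma$. By (4), the coordinate $k_\beta$ of the path would fail to converge along the convergent sequence $(u_{\beta,n})$.

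On the other hand, for each $(q,k)\in L_{t_0}$ there are points

$$(q(t),k(t))\in L_t\quad\text{with}\quad(q(t),k(t))\to(q,k)=(q(t_0),k(t_0))\ \text{ as }t\to t_0.\tag{5}$$

To see this, let $t\neq t_0$. If $t_0$ is not one of the $t_\beta$, put $q(t)=q$. If $t_0=t_\beta$, change $q$ only in the one or two coordinates $n$ with $\theta_n(1/|t-t_0|)>0$, so that $\ell_{\beta,n}(q_n(t))=k_\beta$. In both cases $q(t)\to q$. Put $k_\gamma(t)=\phi_\gamma(t,q(t))$ if $t\neq t_\gamma$, and $k_\gamma(t)=0$ otherwise. If $t_\gamma\neq t_0$, then $k_\gamma(t)\to k_\gamma$ by continuity of $\phi_\gamma$. If $t_\gamma=t_0$, then $k_\gamma(t)=k_\gamma$. This proves (5).

Put $p(t)=(t,-t^2)$. Let $A$ be the closed convex hull, in $X=\mathbb R^2\times(\mathbb R^2)^{\mathbb N}\times\mathbb R^\Gamma$, of the compact set

$$L'=\{(p(t),q,k):(t,q,k)\in L\}.$$

By Tychonoff's theorem, $A$ is compact. Let $f$ be the projection onto the first factor. Then $F$ is the convex hull of the arc $p([0,1])$, this arc is $P$, and

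$$G=\{y\in\mathbb R^2:y_1\leqslant1,\ y_2\leqslant-(\max\{y_1,0\})^2\}.$$

Each $p(t)$ is extreme in $F$, so $f^{-1}(p(t))$ is a compact face of $A$. Its extreme points lie in $L'$ by Milman's theorem. The Krein–Milman theorem then gives $f^{-1}(p(t))=\{p(t)\}\times L_t$. Therefore $E=L'$, which is homeomorphic to $L$ and is not arcwise connected.

The level sets are convex because $f$ is linear. It remains to check lower semicontinuity on $G$. Given $y\in G$ and $x\in M(y)$, we find points $x(y')\in M(y')$ which tend to $x$ as $y'\to y$ in $G$. This also verifies the net formulation of [**8**].

If $y=p(t_0)$, put $t=\max\{y_1',0\}$. Then $p(t)\geqslant y'$ and $t\to t_0$, so we may take $x(y')=(p(t),q(t),k(t))$ from (5).

If $y\notin P$, then near $y$ the set $G$ coincides with the plane, or with a half-plane whose boundary passes through $y$. Hence, for $y'\in G$ near $y$, we can write $y'=(1-s)y+sy''$ with $y''\in G$, $s\in[0,1]$, and $s\to0$ as $y'\to y$. Choose $x''\in M(y'')$ and put $x(y')=(1-s)x+sx''$. This point lies in $M(y')$, and it tends to $x$ because $A$ is bounded. ∎

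REMARK 4.3. Two cases are left open. We do not know whether $P$ must be arcwise connected when $f(A)$ is not metrisable. Nor do we know whether $E$ must be contractible when $A$ is metrisable, $X$ is not locally convex and $P$ is infinite-dimensional.
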